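\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}

\title{On MSR Partial Spreads and Spinors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A minimum storage regenerating (MSR) subspace family of $\Ff_q^\ell$, for two
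  parities, is a set of $\ell/2$-spaces each of which is moved to a complement by
  some invertible linear map that fixes the others. If its members are pairwise
  disjoint, then there are at most $2\log_2 \ell+1$ of them. We classify the case of
  equality: $\ell=2^t$, and the family arises via the spin representation from
  $2t+1$ independent, pairwise noncollinear points of the parabolic quadric
  $Q(2t,q)$. This case occurs precisely when $q \geq 3$ or $t \equiv 3 \pmod 4$.
  For a union of $c$ partial spreads the bound is $2\log_2\ell+c$, and the families
  which attain it are the tensor products of $c$ such examples. We also show that an
  MSR subspace family of $3$-spaces in $\Ff_q^6$ has at most $5$ members, which is
  sharp for $q \geq 3$.
\end{abstract}

\section{Introduction}

A \textit{minimum storage regenerating (MSR) code} is an MDS array code in which a
lost node can be rebuilt with the least possible download. The length of a linear MSR
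code is limited by the geometry of the subspaces used for repair, see
\cite{AG2021,GTC2014,TWB2014}. Here we consider two parities and ask what happens
when these subspaces are pairwise disjoint.

Put $V=\Ff_q^\ell$ with $\ell=2m$. A set $\cS=\{S_1,\ldots,S_k\}$ of $m$-spaces of
$V$ is an \textit{MSR subspace family} if there are $g_1,\ldots,g_k\in\GL(V)$ with
\[
  S_i\cap g_iS_i=0 \quad\text{and}\quad g_iS_j=S_j \text{ for } j\neq i.
\]
\textit{Points}, \textit{lines} and \textit{planes} are subspaces of dimension $1$,
$2$ and $3$. Subspaces are \textit{disjoint} if they share only the zero vector, and
a \textit{partial spread} is a set of pairwise disjoint $m$-spaces. An \textit{MSR
partial spread} is an MSR subspace family which is a partial spread.

Wang, Tamo and Bruck \cite{WTB2014} constructed MSR subspace families of size $3t$ for
$\ell=2^t$. Alrabiah and Guruswami \cite{AG2021} proved
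$k\leq 2\ln\ell/\ln\frac43\approx 4.82\log_2\ell$ and conjectured
$k\leq 3\log_2\ell+O(1)$. Ihringer \cite{Ihringer2023} showed that $k\leq 6$ for
$\ell=4$, with equality only for three lines of a regulus together with three lines of
its opposite regulus. One step in his proof is that a family of pairwise disjoint lines
has at most $5$ members. This suggests a question: how large can an MSR partial spread
be, and what are the largest ones? Theorem 4 of Goparaju, Tamo and Calderbank
\cite{GTC2014} gives $k\leq 4\log_2\ell+1$ in this case.

The answer involves a quadric which is not visible in the definition. The spin
representation assigns a $2^{t-1}$-space of $\Ff_q^{2^t}$ to each point of the
parabolic quadric $Q(2t,q)$. We call the image of $2t+1$ linearly independent,
pairwise noncollinear points a \textit{spinor family of rank $t$}. It is a partial
spread. Details are in \S\ref{sec:constr}, where we also recall the (tensor)
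\textit{product} of families. Our main result is the description of equality in the
following theorem.

\begin{Theorem}\label{thm:main}
  Let $\cS$ be an MSR subspace family of $\Ff_q^\ell$ which is a union of $c$ partial
  spreads. Then $|\cS|\leq 2\log_2\ell+c$. Equality holds if and only if $\cS$ is
  isomorphic to a product of $c$ spinor families, each of which is an MSR subspace
  family.

  For $q\geq3$, spinor families exist in every rank $t\geq1$, and all of them are MSR
  subspace families. For $q=2$, an MSR spinor family of rank $t$ exists if and only if
  $t\equiv3\pmod4$, and then it is unique up to isomorphism.
\end{Theorem}

\begin{Corollary}\label{cor:spread}
  Let $t\geq1$. The largest MSR partial spread of $\Ff_q^{2^t}$ has size $2t+1$ if
  $q\geq3$ or $t\equiv3\pmod4$, and size $2t$ otherwise.
\end{Corollary}

A spinor family of rank $1$ consists of three points of $\Ff_q^2$. The product of two
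of these is the extremal family of \cite{Ihringer2023}, and the product of $t$ of them
is the family of \cite{WTB2014}. Using $c\leq|\cS|/3$ in Theorem \ref{thm:main}, we
obtain a characterization of the latter.

\begin{Corollary}
  If an MSR subspace family $\cS$ of $\Ff_q^\ell$ can be partitioned into partial
  spreads of size at least $3$, then $|\cS|\leq3\log_2\ell$. In case of equality,
  $q\geq3$ and $\cS$ is isomorphic to a product of triples of points of $\Ff_q^2$.
\end{Corollary}

We do not settle the conjecture of \cite{AG2021} for arbitrary families. For planes of
$\Ff_q^6$, where \cite[\S3.4]{Ihringer2023} gives the bound $9$, we need no assumption
on disjointness. It turns out that there is less room than for lines of $\Ff_q^4$.

\begin{Theorem}\label{thm:planes}
  An MSR subspace family of planes in $\Ff_q^6$ has size at most $5$. This is attained
  for all $q\geq3$.
\end{Theorem}

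Theorem \ref{thm:main} resembles the Radon--Hurwitz theory of equi-isoclinic
$m$-spaces of $\mathbb{R}^{2m}$ and $\mathbb{C}^{2m}$, see \cite{FGI2024,LS1973}. There
the Clifford relations come from the inner product. Here no form is given, and we
derive the relations from the size of the family.

We end with the consequence for codes. By \cite[Proposition 2]{AG2021}, which rests on
\cite[Theorem 2]{TWB2014}, a linear $(k+2,k,\ell)$-MSR code with linear repair from all
surviving nodes yields an MSR subspace family of size $k-1$ in $\Ff_q^\ell$. Hence,
Theorem \ref{thm:planes} gives

\begin{Corollary}
  A $(k+2,k,6)$-MSR code in this sense has $k\leq6$.
\end{Corollary}

\section{Constructions}\label{sec:constr}

For a quadratic form $Q$ put $\beta(v,w)=Q(v+w)-Q(v)-Q(w)$. A vector $v\neq0$ is
\textit{singular} if $Q(v)=0$, and $Q$ is \textit{nondegenerate} if the radical of
$\beta$ contains no singular vector. We use the classification of quadratic forms over
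finite fields, see \cite[Chapter 11]{Taylor1992}, and the usual model of the half-spin
representation, see \cite{Chevalley1954}.

Let $t\geq1$, $R=\Ff_q^{t+1}$ and $W=R\oplus R^*$, with the hyperbolic form
$Q(x+f)=f(x)$. The vector $x+f$ acts on the exterior algebra $\Lambda R$ as the sum of
multiplication by $x$ and contraction with $f$. As operators,
\[
  v^2=Q(v),\qquad vw+wv=\beta(v,w)\qquad(v,w\in W).
\]
Let $V$ be the even part of $\Lambda R$, so $\dim V=2^t$. For singular $v$ put
\[
  S_v=\{s\in V: vs=0\}.
\]
If $v,w$ are singular with $\beta(v,w)=1$, then $s=vws+wvs$ shows that
\begin{equation}\label{eq:compl}
  V=S_v\oplus S_w\quad\text{and}\quad S_v=vwV.
\end{equation}
For a nonsingular $b$ orthogonal to $v$ and $w$, the invertible map $(v+w)b$
interchanges $S_v$ and $S_w$. Hence, $\dim S_v=2^{t-1}$.

For nonsingular $b\in W$, the hyperplane $H=b^\perp$ is a nondegenerate quadratic space
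of dimension $2t+1$, and up to isometry every such space arises in this way. Its
singular points form $Q(2t,q)$. A \textit{spinor family of rank $t$} is a family
isomorphic to $\{S_{v_1},\ldots,S_{v_{2t+1}}\}$, where $v_1,\ldots,v_{2t+1}$ is a basis
of such an $H$ with $Q(v_i)=0$ and $\beta(v_i,v_j)\neq0$ for $i\neq j$. By
\eqref{eq:compl}, it is a partial spread. For $t=2$ the map $v\mapsto S_v$ is the Klein
correspondence, and for $t=3$ it is triality.

\begin{Lemma}\label{lem:movers}
  Let $v_1,\ldots,v_k\in W$ be singular with $\beta(v_i,v_j)\neq0$ for $i\neq j$. Let
  $b\in W$ be nonsingular and orthogonal to all $v_j$, and let $a_i\in W$ satisfy
  $\beta(a_i,v_j)=\delta_{ij}$. Then $a_ib$ maps $S_{v_j}$ into itself for $j\neq i$,
  and it maps no nonzero vector of $S_{v_i}$ into $S_{v_i}$. If all $a_i$ are
  nonsingular, then $\{S_{v_1},\ldots,S_{v_k}\}$ is an MSR partial spread.
\end{Lemma}
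\begin{proof}
  We have $v_ja_ib=\delta_{ij}b+a_ibv_j$. Hence, $v_j(a_ibs)=\delta_{ij}bs$ for
  $s\in S_{v_j}$. All claims follow as nonsingular vectors act invertibly.
\end{proof}

\begin{Example}\label{ex:constr}
  If $q\geq3$, then let $\alpha\in\Ff_q\setminus\{0,1\}$.
  \begin{enumerate}
  \item Let $q\geq3$. For a spinor family, the possible $a_i$ in Lemma
  \ref{lem:movers} form a coset of $\<b\>$. On this coset $Q$ is a polynomial of degree
  $2$, so we can choose $a_i$ nonsingular. Hence, every spinor family is an MSR partial
  spread.

  For existence we need a nondegenerate form $\sum_{i<j}c_{ij}x_ix_j$ in $2t+1$
  variables with all $c_{ij}\neq0$. Let $p$ be the characteristic. If all $c_{ij}=1$,
  then a vector in the radical is a multiple of $u=(1,\ldots,1)$. As $\beta(u,v_i)=2t$
  and $Q(u)=t(2t+1)$, this form is nondegenerate if and only if $p\nmid t$. This also
  holds for $q=2$. If $p\mid t$, then change $c_{12}$ to $\alpha$. Now a vector in the
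  radical is a multiple of $u=(1,1,2-\alpha,\ldots,2-\alpha)$. For $p$ odd,
  $\beta(u,v_3)=2(\alpha-1)\neq0$. For $p=2$, $Q(u)=\alpha+\alpha^2\neq0$.

  \item Let $q=2$ and let $H_0=\<v_1,\ldots,v_{2t}\>$ carry the form
  $\sum_{i<j}x_ix_j$. Here $\beta$ has trivial radical, so $W\cong H_0\perp P$ for a
  hyperbolic or elliptic $2$-space $P$. Take a nonsingular $b\in P$ and $a_i\in H_0$
  with $\beta(a_i,v_j)=\delta_{ij}$. One of $a_i$ and $a_i+b$ is nonsingular. Lemma
  \ref{lem:movers} gives an MSR partial spread of size $2t$ in $\Ff_2^{2^t}$.

  \item The \textit{product} of families $\cS_1,\ldots,\cS_c$ of $V_1,\ldots,V_c$
  consists of the subspaces
  \[
    V_1\otimes\cdots\otimes V_{a-1}\otimes S\otimes V_{a+1}\otimes\cdots\otimes V_c
    \qquad(1\leq a\leq c,\ S\in\cS_a).
  \]
  Letting each $g_i$ act on its own factor, we see that a product of MSR subspace
  families is an MSR subspace family, cf.\ \cite{AG2021,Ihringer2023}. A product of $c$
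  spinor families has size $2\log_2\ell+c$.

  \item Let $q\geq3$. In $\Lambda^2\Ff_q^4$ take the five planes
  $S_i=e_i\wedge\Ff_q^4$, where $e_1,\ldots,e_4$ is a basis and $e_5=e_1+\cdots+e_4$.
  (Exterior powers also underlie the MSR codes of \cite{DW2023}.) Let $g_5$ fix
  $e_1\wedge e_2$, $e_2\wedge e_3$, $e_3\wedge e_4$ and multiply $e_1\wedge e_3$,
  $e_1\wedge e_4$, $e_2\wedge e_4$ by $\alpha$. It fixes $S_1,\ldots,S_4$. The vectors
  of $S_5$ are the $\sum_{i<j\leq4}(x_j-x_i)e_i\wedge e_j$, so $S_5$ is disjoint from
  both eigenspaces of $g_5$. If $s,g_5s\in S_5$, then $g_5s-s$ and $g_5s-\alpha s$ each
  lie in $S_5$ and in an eigenspace, so $s=0$. The other $g_i$ exist as $\PGL(4,q)$ is
  transitive on ordered frames. Thus, we have an MSR subspace family of five planes in
  $\Ff_q^6$.
  \end{enumerate}
\end{Example}

\section{Upper Bounds}

Let $\cS=\{S_1,\ldots,S_k\}$ be an MSR subspace family. Its subsets are MSR subspace
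families, and so is the family of annihilators in $V^*$; we refer to this as
\textit{duality}. As in \cite{AG2021}, for $\cT\subseteq\cS$ we track the dimension of
the algebra
\[
  E(\cT)=\{y\in\End(V): yS\subseteq S\text{ for all }S\in\cT\}.
\]
The next two lemmas hold over any field. They refine the linear independence arguments
of \cite{GTC2014}.

\begin{Lemma}\label{lem:step}
  Let $S_i\in\cT\subseteq\cS$ and $Y=E(\cT)$. Let $Z$ be either of
  $\{y\in Y:yS_i=0\}$ and $\{y\in Y:yV\subseteq S_i\}$. Then
  $\dim E(\cT\setminus\{S_i\})\geq2\dim Y-\dim Z$.
\end{Lemma}
\begin{proof}
  We have $Y+g_iY\subseteq E(\cT\setminus\{S_i\})$. If $y\in Y$ and
  $g_iyS_i\subseteq S_i$, then $g_iyS_i\subseteq S_i\cap g_iS_i=0$. Hence,
  $\dim(Y\cap g_iY)\leq\dim Z$ for the first $Z$. The second is dual.
\end{proof}

\begin{Lemma}\label{lem:spread}
  Let $\cP\subseteq\cT\subseteq\cS$, where $\cP$ is a partial spread of size $s\geq1$.
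  Then $\dim E(\cT\setminus\cP)\geq2^{s-1}\dim E(\cT)$. In case of equality, the
  algebra $E(\cT\setminus\cP)$ is generated by $E(\cT)$ and the $g_i$ with $S_i\in\cP$.
\end{Lemma}
\begin{proof}
  Say $\cP=\{S_1,\ldots,S_s\}$ and put $Y=E(\cT)$. The case $s=1$ is trivial. For $s=2$
  we use a sum as in \cite{HPX2016}. If $y_0+(g_1+g_2)y_1=0$ with $y_0,y_1\in Y$, then
  $g_iy_1S_i\subseteq S_i$ for $i=1,2$. Hence, $y_1$ vanishes on $S_1+S_2=V$, so
  $y_0=y_1=0$.

  Let $s\geq3$. If $y\in Y$ vanishes on a member of $\cP$, say on $S_1$, then
  $yV=yS_2=yS_3\subseteq S_2\cap S_3=0$. For $s=3$, a relation
  $y_0+g_1y_1+g_2y_2+g_3y_3=0$ with $y_i\in Y$ gives $g_iy_iS_i\subseteq S_i$ for
  $i=1,2,3$, so all $y_i$ are zero. Hence,
  \begin{equation}\label{eq:four}
    Y\oplus g_1Y\oplus g_2Y\oplus g_3Y\subseteq E(\cT\setminus\cP).
  \end{equation}
  For $s>3$ we find $Y\oplus g_sY\subseteq E(\cT\setminus\{S_s\})$ and use induction.
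\end{proof}

If $\cS$ is partitioned into $c$ nonempty partial spreads, then removing them one at a
time gives
\begin{equation}\label{eq:bound}
  \ell^2=\dim E(\emptyset)\geq2^{k-c}\dim E(\cS)\geq2^{k-c}.
\end{equation}
This is the inequality in Theorem \ref{thm:main}.

\subsection{Cross-Ratios}

Let $\cS$ be an MSR partial spread with $k\geq3$. We can write $V=U\oplus U$ such that
\[
  S_1=0\oplus U,\qquad S_i=\{(u,A_iu):u\in U\}\quad(i\geq2),\qquad A_2=0,\quad A_3=I.
\]
The differences $A_i-A_j$ are invertible for $i\neq j$. For $j\geq4$, the map $g_j$
fixes $S_1,S_2,S_3$, so $g_j=\mathrm{diag}(h_j,h_j)$. The MSR conditions say that
\begin{equation}\label{eq:comm}
  h_jA_i=A_ih_j\text{ for }i\neq j,\qquad N_j:=h_jA_j-A_jh_j\text{ is invertible}.
\end{equation}
For distinct $p,i,j\geq2$, we call $(A_i-A_p)^{-1}(A_j-A_p)$ a \textit{cross-ratio}. It
takes the place of $A_4$ if we start the numbering with $S_1,S_p,S_i,S_j$.

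For $j\geq3$, let $\cA_j$ be the algebra generated by $A_3,\ldots,A_j$. Let $\pi_{ij}$
be the projection of $V$ onto $S_i$ along $S_j$. We identify scalars with multiples of
$I$.

\begin{Lemma}\label{lem:double}
  For $j\geq4$, the sum $\cA_{j-1}+A_j\cA_{j-1}$ is direct, so
  $\dim\cA_j\geq2\dim\cA_{j-1}$. The algebra generated by the $\pi_{ij}$ has dimension
  at least $4\dim\cA_k\geq2^{k-1}$.
\end{Lemma}
\begin{proof}
  If $x+A_jy=0$ with $x,y\in\cA_{j-1}$, then the commutator with $h_j$ gives $N_jy=0$,
  so $x=y=0$. The projections
  $\pi_{i1}=\left(\begin{smallmatrix}I&0\\A_i&0\end{smallmatrix}\right)$,
  $\pi_{12}=\left(\begin{smallmatrix}0&0\\0&I\end{smallmatrix}\right)$ and
  $\pi_{32}=\left(\begin{smallmatrix}0&I\\0&I\end{smallmatrix}\right)$ generate all
  $2\times2$ matrices over $\cA_k$.
\end{proof}

In particular, $A_3,\ldots,A_k$ are linearly independent. Put $M=\<A_3,\ldots,A_k\>$.

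\begin{Lemma}\label{lem:clifford}
  Suppose that every cross-ratio has a minimal polynomial of degree $2$. Then there are
  a linear map $x\mapsto\bar x$ of $M$ with $\bar{\bar x}=x$ and a quadratic form $n$ on
  $M$ such that $x\bar x=\bar xx=n(x)$ for all $x\in M$.
\end{Lemma}
\begin{proof}
  For $i\geq4$, $A_i$ is a cross-ratio, say $A_i^2=\tau_iA_i-\nu_i$. Put
  $\bar A_i=\tau_i-A_i$ and $\bar I=I$, and extend linearly. Then
  $A_i\bar A_i=\bar A_iA_i$ is a scalar, and
  $A_i\bar A_j+A_j\bar A_i=\bar A_iA_j+\bar A_jA_i$. It remains to show that this last
  expression is a scalar for $3\leq i<j$. This is clear for $i=3$. Otherwise, put
  $A=A_i$, $B=A_j$, $N=N_j$, and consider the derivation $D(x)=h_jx-xh_j$. By
  \eqref{eq:comm}, $D(A)=0$ and $D(B)=N$.

  If $C^2-\gamma C$ is a scalar for some $\gamma\in\Ff_q$, then applying $D$ gives
  \begin{equation}\label{eq:der}
    D(C)\,C=(\gamma-C)\,D(C).
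  \end{equation}
  For $C=B$ this says that $NBN^{-1}=\bar B$. Now let $\varepsilon\in\{0,1\}$. As
  $\varepsilon$ is not an eigenvalue of $A$, the map $\bar A-\varepsilon$ is a nonzero
  multiple of $(A-\varepsilon)^{-1}$. Hence, $C=(\bar A-\varepsilon)(B-\varepsilon)$ is
  a multiple of a cross-ratio and satisfies \eqref{eq:der} for some
  $\gamma_\varepsilon$. Here $D(C)=(\bar A-\varepsilon)N$. Cancel $\bar A-\varepsilon$
  on the left and multiply by $N^{-1}$ on the right. With $A'=N\bar AN^{-1}$ we obtain
  \[
    (A'-\varepsilon)(\bar B-\varepsilon)+(B-\varepsilon)(\bar A-\varepsilon)
    =\gamma_\varepsilon\qquad(\varepsilon=0,1).
  \]
  As $B+\bar B$ is a scalar, the difference of these two equations shows that
  $A'+\bar A$ is a scalar. Thus, $A'=A+\kappa$ with $\kappa\in\Ff_q$, and the equation
  for $\varepsilon=0$ becomes
  \[
    A\bar B+B\bar A=\gamma_0-\kappa\bar B\in\<I,B\>.
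  \]
  By symmetry, $A\bar B+B\bar A\in\<I,A\>$. As $I,A,B$ are linearly independent, it is a
  scalar.
\end{proof}

\subsection{\texorpdfstring{Case $c=1$}{Case c=1}}

Equality in \eqref{eq:bound} for $c=1$ means $\ell^2=2^{k-1}$, which forces $k\geq3$. A
weaker assumption is enough.

\begin{Proposition}\label{prop:rigid}
  An MSR partial spread of $\Ff_q^\ell$ of size $k\geq3$ with $\ell^2<3\cdot2^{k-2}$ is
  a spinor family. In particular, $\ell^2=2^{k-1}$.
\end{Proposition}
\begin{proof}
  We have $m^2<3\cdot2^{k-4}$. If $k\geq4$, then Lemma \ref{lem:double} gives
  $m^2\geq\dim\cA_k\geq2^{k-4}\dim\cA_4$, so $\dim\cA_4=2$. The numbering is arbitrary,
  so Lemma \ref{lem:clifford} applies. (For $k=3$ it applies trivially.)

  Put $H=\Ff_q\oplus M\oplus\Ff_q$, so $\dim H=k$. For $v=(\lambda,x,\mu)\in H$ define
  \[
    Q(v)=n(x)-\lambda\mu,\qquad
    \rho(v)=\begin{pmatrix}x&-\lambda\\ \mu&-\bar x\end{pmatrix},\qquad
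    \rho'(v)=\begin{pmatrix}\bar x&-\lambda\\ \mu&-x\end{pmatrix}.
  \]
  Then $\rho'(v)\rho(v)=\rho(v)\rho'(v)=Q(v)$. Hence,
  $v\mapsto\left(\begin{smallmatrix}0&\rho'(v)\\ \rho(v)&0\end{smallmatrix}\right)$
  extends to a representation of the Clifford algebra $C=C_0\oplus C_1$ of $(H,Q)$ on
  $V\oplus V$. The even part $C_0$ has dimension $2^{k-1}$ and acts on the first summand
  $V$ by $vw\mapsto\rho'(v)\rho(w)$.

  The vectors $v_1=(0,0,1)$ and $v_i=(1,A_i,n(A_i))$, $i\geq2$, are singular and form a
  basis of $H$, and $\ker\rho(v_i)=S_i$. For distinct $i,j\geq2$ we have
  $\beta(v_1,v_i)=-1$ and $\beta(v_i,v_j)=-n(x)$, where $x=A_i-A_j$. Here
  $n(x)=x\bar x\neq0$, as $x$ is invertible and $\bar x\neq0$. For all $i\neq j$, the
  element $v_iv_j=\beta(v_i,v_j)-v_jv_i$ therefore acts on $V$ as the nonzero multiple
  $\beta(v_i,v_j)\pi_{ij}$ of $\pi_{ij}$. Comparing $\dim C_0$ with Lemma
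  \ref{lem:double}, we see that $C_0$ acts faithfully and that
  $\cA_j=\cA_{j-1}\oplus A_j\cA_{j-1}$ for all $j\geq4$.

  Next we determine $m$. For $j\geq4$ consider the map of $\cA_j$-modules
  \[
    \cA_j\otimes_{\cA_{j-1}}U\to U\oplus U,\qquad x\otimes u\mapsto(xu,xh_ju).
  \]
  It sends $I\otimes u+A_j\otimes w$ to $(u+A_jw,\,h_ju+A_jh_jw)$, so it is bijective
  because $N_j$ is invertible. Applying $\Hom_{\cA_j}(-,U)$ gives
  \[
    \dim\End_{\cA_{j-1}}(U)=2\dim\End_{\cA_j}(U).
  \]
  Hence, $2^{k-3}$ divides $\dim\End_{\cA_3}(U)=m^2$. As $m^2<\frac32\cdot2^{k-3}$, we
  conclude that $m^2=2^{k-3}$. Thus, $k=2t+1$ and $\ell=2^t$ for some $t\geq1$, and
  $C_0\cong\End(V)$.

  If $u$ were a singular vector in the radical of $H$, then $uC_1$ would be a nonzero
  ideal of $\End(V)$ with square zero. Hence, $H$ is nondegenerate, and we can identify
  it with some $b^\perp$ in $W$. Now $V$ and the even part of $\Lambda R$ are
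  $2^t$-dimensional modules for the matrix algebra $C_0$, so they are isomorphic. By
  \eqref{eq:compl}, an isomorphism maps $S_i=v_iv_jV$ to $S_{v_i}$.
\end{proof}

The last paragraph also shows that the numbers $\beta(v_i,v_j)$ determine the family up
to isomorphism.

\subsection{\texorpdfstring{Case $c>1$}{Case c>1}}

\begin{Proposition}\label{prop:product}
  If $\cS$ is a union of $c$ partial spreads and $\ell^2=2^{k-c}$, then $\cS$ is
  isomorphic to a product of $c$ MSR spinor families.
\end{Proposition}
\begin{proof}
  Partition $\cS$ into partial spreads $\cP_1,\ldots,\cP_c$ of sizes $k_1,\ldots,k_c$.
  By \eqref{eq:bound}, none is empty, and every step in the proof of \eqref{eq:bound} is
  an equality, in whichever order we remove the $\cP_a$. Hence, $E(\cS)=\Ff_q$, the
  $g_i$ generate $\End(V)$, and $X_a:=E(\cS\setminus\cP_a)$ has dimension $2^{k_a-1}$.
  The identity and the $g_i$ with $S_i\in\cP_a$ lie in $X_a$. They are linearly
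  independent, as $g_i$ is the only one of them which moves $S_i$. Hence,
  $2^{k_a-1}\geq k_a+1$, that is $k_a\geq3$.

  We claim that $X_a$ contains $\pi_{ij}$ for all distinct $S_i,S_j\in\cP_a$. Say
  $(i,j)=(1,2)$ and $S_3\in\cP_a$. Put $\cR=\cS\setminus\cP_a$, $d=\dim X_a$ and
  $Y=E(\cR\cup\{S_1,S_2,S_3\})$. Equality in \eqref{eq:four} gives $\dim Y=d/4$. The
  algebra $E(\cR\cup\{S_1\})$ contains $Y\oplus g_2Y\oplus g_3Y$, so its dimension is at
  least $3d/4$. By Lemma \ref{lem:step}, $Z_1=\{y\in X_a:yS_1=0\}$ has dimension at least
  $d/2$. The same holds for $Z_2=\{y\in X_a:yS_2=0\}$, and $Z_1\cap Z_2=0$. Hence,
  $I=z_1+z_2$ with $z_i\in Z_i$. Then $z_2=\pi_{12}$, which proves the claim.

  By Lemma \ref{lem:double}, these projections generate $X_a$. For $a'\neq a$, the
  elements of $X_{a'}$ preserve their images and kernels, so $X_a$ and $X_{a'}$ commute.
  Multiplication is therefore an algebra homomorphism
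  $X_1\otimes\cdots\otimes X_c\to\End(V)$. Its image contains all $g_i$, so it is
  surjective. Both sides have dimension $2^{k-c}$, so it is an isomorphism.

  Hence, each $X_a$ is central simple. By Wedderburn's theorems, $X_a\cong\End(V_a)$ for
  some $\Ff_q$-space $V_a$, and $V\cong V_1\otimes\cdots\otimes V_c$. As $\pi_{ij}$ and
  $g_i$ lie in $X_a$ for $S_i,S_j\in\cP_a$, the family $\cS$ is a product of MSR partial
  spreads of the $V_a$, of sizes $k_a$. Since $(\dim V_a)^2=2^{k_a-1}$, Proposition
  \ref{prop:rigid} applies to each of them.
\end{proof}

\subsection{\texorpdfstring{Case $q=2$}{Case q=2}}

\begin{Lemma}\label{lem:binary}
  An MSR spinor family of rank $t$ over $\Ff_2$ exists if and only if
  $t\equiv3\pmod4$. In this case it is unique up to isomorphism.
\end{Lemma}
\begin{proof}
  Here $\beta(v_i,v_j)=1$ for all $i\neq j$, which gives uniqueness. By the computation
  in Example \ref{ex:constr}.1, $H$ is nondegenerate if and only if $t$ is odd. So let
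  $t$ be odd. Then $b=v_1+\cdots+v_{2t+1}$, as both vectors span the radical of $H$.

  Take $a_i$ as in Lemma \ref{lem:movers} and put $H_i=\<v_j:j\neq i\>$. Then
  $\beta(a_i,b)=1$ and $W=H_i\perp\<a_i,b\>$. We have $Q(a_i)=1$ if and only if
  $\<a_i,b\>$ is elliptic. As $W$ is hyperbolic, this holds if and only if $H_i$ is
  elliptic, that is if and only if
  \[
    \sum_{x\in H_i}(-1)^{Q(x)}=\sum_{w=0}^{2t}\binom{2t}{w}(-1)^{\binom w2}
    =(\mathrm{Re}+\mathrm{Im})\,(1+\sqrt{-1})^{2t}=(-1)^{(t-1)/2}\,2^t
  \]
  is negative. For $t\equiv3\pmod4$ we are done by Lemma \ref{lem:movers}.

  For $t\equiv1\pmod4$ we have $Q(a_i)=0$, so $e=a_ib$ is idempotent. By Lemma
  \ref{lem:movers}, $e$ is a nonscalar element of $E(\cS\setminus\{S_i\})$. If $\cS$
  were an MSR subspace family, then by \eqref{eq:bound} this algebra would have
  dimension at most $2$, so it would be $\{0,I,e,I+e\}$. Its only invertible element is
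  $I$, which leaves no choice for $g_i$.
\end{proof}

Theorem \ref{thm:main} follows from \eqref{eq:bound}, Propositions \ref{prop:rigid} and
\ref{prop:product}, Lemma \ref{lem:binary} and Example \ref{ex:constr}. Together with
Example \ref{ex:constr}.2 it gives Corollary \ref{cor:spread}.

\subsection{\texorpdfstring{Case $m=3$}{Case m=3}}

By Example \ref{ex:constr}.4, Theorem \ref{thm:planes} only requires the upper bound.
Suppose for a contradiction that $\cS=\{S_1,\ldots,S_6\}$ is an MSR subspace family of
planes. We extend scalars to the algebraic closure $\Ff$ of $\Ff_q$.

If $g_i$ fixes a subspace $T$, then $T\cap S_i$ and its image are disjoint subspaces of
$T$. Hence, as observed in \cite{GTC2014},
\begin{equation}\label{eq:half}
  \dim(T\cap S_i)\leq\tfrac12\dim T.
\end{equation}
It follows that two members meet in at most a point, that no three share a point and,
by duality, that any three span $V$. If $S_i$ and $S_j$ meet, then put
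$P_{ij}=S_i\cap S_j$. Recall that a linear map which fixes three points of a line, or a
frame of a plane (four points, no three collinear), is a scalar on that line or plane.

\begin{Lemma}\label{lem:stable}
  Let $\cT\subseteq\cS$ with $|\cT|=5$. Then every subspace $T$ of $V$ satisfies
  $\sigma(T):=\sum_{S\in\cT}\dim(T\cap S)\leq\frac52\dim T$.
\end{Lemma}
\begin{proof}
  Say $\cT=\{S_1,\ldots,S_5\}$. Duality preserves $\sigma(T)-\frac52\dim T$, so we can
  assume that $1\leq\dim T\leq3$. For a point, $\sigma(T)\leq2$. A line with
  $\sigma(T)\geq6$ lies in one member, say $S_1$, and contains the four distinct points
  $P_{12},\ldots,P_{15}$. Then $g_5$ fixes three of them and hence also $P_{15}$, which
  is impossible.

  Let $T$ be a plane with $\sigma(T)\geq8$. Then $T\notin\cT$, and three members, say
  $S_1,S_2,S_3$, meet $T$ in lines. These are the sides of a triangle with vertices
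  $P_{12},P_{13},P_{23}$, so $g_4$ and $g_5$ fix $T$. By \eqref{eq:half} and
  $\sigma(T)\geq8$, the planes $S_4$ and $S_5$ meet $T$ in points $P_4$ and $P_5$.
  Neither is a vertex. As $g_5$ fixes the vertices and $P_4$ but moves $P_5$, the point
  $P_4$ lies on a side which does not contain $P_5$. Similarly, $P_5$ lies on a side. Say
  $P_4=P_{14}$ and $P_5=P_{25}$. Then $g_3$ fixes $T=\<P_{12},P_{14},P_{25}\>$, which
  contradicts \eqref{eq:half}.
\end{proof}

\begin{Lemma}\label{lem:eigen}
  Every eigenspace of every $g_i$ is a line. For $\cT\subseteq\cS$ we have
  $\dim E(\cT)\geq3$ if $|\cT|=5$, and $\dim E(\cT)\geq5$ if $|\cT|=4$.
\end{Lemma}
\begin{proof}
  Let $\cT=\cS\setminus\{S_i\}$ and $y=g_i-\lambda$ for an eigenvalue $\lambda$. For
  $S\in\cT$ we have $3=\dim(S\cap\ker y)+\dim yS$ and $yS\subseteq S\cap yV$. By Lemma
  \ref{lem:stable},
  \[
    15\leq\sigma(\ker y)+\sigma(yV)\leq\tfrac52(\dim\ker y+\dim yV)=15.
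  \]
  Hence, $\frac52\dim\ker y$ is an integer. As $\ker y$ is disjoint from $S_i$, it is a
  line.

  The minimal polynomial of $g_i$ thus has at least three linear factors, so
  $\dim E(\cT)\geq3$. For $S\in\cT$, the restrictions of $I$ and $g_i$ to $S$ are
  linearly independent. By Lemma \ref{lem:step}, $\dim E(\cT\setminus\{S\})\geq3+2$.
\end{proof}

Let $\Gamma$ be the graph on $\cS$ in which disjoint planes are adjacent.

\begin{Lemma}\label{lem:graph}
  The graph $\Gamma$ has no triangle, and its components have at most four vertices.
\end{Lemma}
\begin{proof}
  Suppose that $S_1,S_2,S_3$ are pairwise disjoint. Write $V=\Ff^2\otimes U$ with
  $E(\{S_1,S_2,S_3\})=I\otimes\End(U)$. This has dimension $9$, while
  $\dim E(\{S_1,\ldots,S_4\})\geq5$. By Lemma \ref{lem:step}, there are nonzero
  $h,h'\in\End(U)$ with $(I\otimes h)S_4=0$ and $(I\otimes h')V\subseteq S_4$. Hence,
  $\Ff^2\otimes P\subseteq S_4\subseteq\Ff^2\otimes L$, where $P=h'U$ must be a point and
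  $L=\ker h$ a line. Then $S_4$ contains $e\otimes L$ for some nonzero $e\in\Ff^2$. As
  $g_4=I\otimes h_4$, we find $S_4\cap g_4S_4\supseteq e\otimes(L\cap h_4L)\neq0$, a
  contradiction.

  Now suppose that each of $S_2,\ldots,S_5$ is disjoint from an earlier member. Put
  $E_j=E(\{S_1,\ldots,S_j\})$ and $Z_j=\{y\in E_j:yS_j=0\}$. Let $y\in E_j$ and let
  $S,S'\in\{S_1,\ldots,S_j\}$ be disjoint. Then $yS=0$ if and only if $yV\subseteq S'$.
  Colour a spanning tree on $S_1,\ldots,S_j$ properly with two colours. An element of
  $Z_j$ vanishes on the sum of the colour class of $S_j$ and maps into the intersection
  of the other class. For one, two, or at least three members, both the codimension of
  the sum and the dimension of the intersection are at most $3$, $1$, or $0$,
  respectively. Hence, $\dim Z_3\leq3$, $\dim Z_4\leq1$ and $Z_5=0$. Starting from
  $\dim E_2=18$, Lemma \ref{lem:step} gives $\dim E_3\leq10$, $\dim E_4\leq5$ and
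  $\dim E_5\leq2$. This contradicts Lemma \ref{lem:eigen}.
\end{proof}

\begin{Lemma}\label{lem:leaf}
  Suppose that $S\in\cS$ meets at least four other members. Then $S$ has degree exactly
  $1$ in $\Gamma$. Furthermore, $S$ contains a line which meets exactly three other
  members, and $\Gamma$ has no edge between these three and the rest of $\cS$.
\end{Lemma}
\begin{proof}
  Say $S=S_1$ meets $S_3,\ldots,S_6$. The four points of intersection are fixed by $g_2$,
  so by Lemma \ref{lem:eigen} they are not a frame. Say $P_{13},P_{14},P_{15}$ lie on a
  line $L$. By Lemma \ref{lem:stable}, $L$ is disjoint from $S_2$ and from $S_6$. If
  $S_1$ met $S_2$, then $P_{12}$, $P_{16}$ and two of the three points on $L$, say
  $P_{13}$ and $P_{14}$, would be a frame. Then $g_5$ would fix $P_{15}$. Hence, $S_1$
  has degree $1$.

  By Lemma \ref{lem:eigen}, $L=\ker y$ for some $y=g_2-\lambda$. The $4$-space $yV$
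  contains the plane $yS_6=S_6$ and the lines $yS_j\subseteq S_j$ for $j=3,4,5$. Hence,
  $S_6$ meets $S_3,S_4,S_5$. Using $g_6$ in place of $g_2$, we see that $S_2$ meets them
  too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planes}]
  If all degrees in $\Gamma$ were at least $2$, then by Lemma \ref{lem:graph} every
  component would have exactly four vertices, but $|\cS|=6$. Hence, Lemma \ref{lem:leaf}
  applies to some vertex. It shows that $\Gamma$ splits into two triples with no edge
  between them, and that no vertex is isolated. As there is no triangle, $\Gamma$
  consists of two paths, say $S_1,S_2,S_3$ and $S_4,S_5,S_6$ with middle vertices $S_2$
  and $S_5$.

  By Lemma \ref{lem:leaf}, for $i\in\{1,3,4,6\}$ the plane $S_i$ meets the three members
  of the other path in three points of a line $L_i$, and $L_1\cap S_3=0$. Hence,
  \[
    T:=\<P_{14},P_{16},P_{34},P_{36}\>=L_1+L_3=L_4+L_6
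  \]
  is a $4$-space. For $j\neq i$, the map $g_j$ fixes at least two points of $L_i$, so it
  fixes $L_i$. Thus, every $g_j$ fixes $T$. Each member of $\cS$ contains two points of
  $T$, so by \eqref{eq:half} it meets $T$ in exactly a line. The images of the $S_j$ in
  the $2$-space $V/T$ are therefore points. As $S_j+g_jS_j=V$, the map $g_j$ moves the
  $j$-th of them, and it fixes the others. Hence, the six points are distinct, and $g_6$
  fixes five points of a line but not the sixth. This is a contradiction.
\end{proof}

We do not know whether an MSR partial spread of even size $k$ always requires
$\ell\geq2^{k/2}$. For even $k\geq4$, Proposition \ref{prop:rigid} gives this up to a
factor of $\sqrt3/2$.

\begin{thebibliography}{99}

\bibitem{AG2021}
O.~Alrabiah and V.~Guruswami.
An exponential lower bound on the sub-packetization of minimum storage regenerating
codes. \textit{IEEE Trans. Inform. Theory} 67 (2021). See also arXiv:1901.05112.

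\bibitem{Chevalley1954}
C.~Chevalley. \textit{The Algebraic Theory of Spinors}.
Columbia University Press, 1954.

\bibitem{DW2023}
I.~Duursma and H.-P.~Wang.
Multilinear algebra for minimum storage regenerating codes: a generalization of the
product-matrix construction. \textit{Appl. Algebra Engrg. Comm. Comput.} 34 (2023).

\bibitem{FGI2024}
M.~Fickus, E.~Gomez-Leos, and J.~W.~Iverson.
Radon--Hurwitz Grassmannian codes. arXiv:2404.06417.

\bibitem{GTC2014}
S.~Goparaju, I.~Tamo, and R.~Calderbank.
An improved sub-packetization bound for minimum storage regenerating codes.
\textit{IEEE Trans. Inform. Theory} 60 (2014). Numbering as in arXiv:1305.3498.

\bibitem{HPX2016}
K.~Huang, U.~Parampalli, and M.~Xian.
Improved upper bounds on systematic-length for linear minimum storage regenerating
codes. arXiv:1610.08026.

\bibitem{Ihringer2023}
F.~Ihringer. On MSR subspace families of lines. arXiv:2305.03635.

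\bibitem{LS1973}
P.~W.~H.~Lemmens and J.~J.~Seidel.
Equi-isoclinic subspaces of Euclidean spaces. \textit{Indag. Math.} 35 (1973).

\bibitem{TWB2014}
I.~Tamo, Z.~Wang, and J.~Bruck.
Access versus bandwidth in codes for storage.
\textit{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{Taylor1992}
D.~E.~Taylor. \textit{The Geometry of the Classical Groups}. Heldermann, 1992.

\bibitem{WTB2014}
Z.~Wang, I.~Tamo, and J.~Bruck.
Explicit MDS codes for optimal repair bandwidth. arXiv:1411.6328.

\end{thebibliography}

\end{document}
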